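\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{\mathsf{T}}
\newcommand{\Ta}{T_{\rm avg}}
\newcommand{\dist}{\operatorname{dist}}

\title[Distributed Optimization under Reversible Communication Rules]{Near-Optimal Distributed Optimization under Single-Port and Other Reversible Communication Rules for Smooth and Strongly Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a sum of smooth and strongly convex functions held by the nodes of a network in which operations compete with each other, for instance because a node can only talk to one neighbor at a time. We determine the optimal linear rate, up to polylogarithmic factors, for every connected graph, all known constant symmetric delays, and every time-invariant rule on simultaneous operations that is stable under restriction, concatenation and time reversal. Let $\Ta(\eta)$ be the time that a central node needs to form a linear estimate of a weighted average with relative root mean square error $\eta$, and let $\kappa$ be the ratio of total smoothness to total strong convexity. The optimal time per digit of precision is $\sup_{0\le\eta\le1}(1+\eta\sqrt{\kappa})\,\Ta(\eta)$. The upper bound is attained by a randomized method with a coordinator and precomputed schedules. The lower bound holds for linear-span gradient methods, at high precision, in infinite dimension, and when local condition numbers are at least $2$. With one neighbor at a time, the formula reduces to the time needed to gather values from independently sampled nodes. In particular, if $\kappa\ge1/\gamma$, where $\gamma$ is the spectral gap of a weighted Laplacian, then the rate of MSDA is attained up to logarithms on every graph with one neighbor at a time. The logarithms involve $\kappa$, the number of nodes and the ratios of smoothness constants.
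\end{abstract}

\maketitle

\section{Introduction}
When the data of a learning problem are spread over $n$ machines, the objective is a sum $f=\sum_{i=1}^n f_i$ in which only machine $i$ has access to $f_i$. For smooth and strongly convex functions, the reference result is due to \citet{scaman2017}. Their algorithm MSDA reaches precision $\epsilon$ in time $O(\sqrt{\kappa_l}(\Delta_{\max}+\tau_{\max}/\sqrt{\gamma})\ln\epsilon^{-1})$. Here $\kappa_l$ is the local condition number, $\gamma$ is the spectral gap, and $\Delta_{\max}$ and $\tau_{\max}$ bound the computation and communication times. For each $\gamma$ this is optimal on some graph, and \citet{kovalev2020optimal} obtain the same rate with primal gradients. These methods let every node talk to all of its neighbors at once.

Real networks restrict what can happen simultaneously: a node has one network interface, nearby radio links interfere, a server accepts a limited number of clients. \citet{hendrikx2018} study the first restriction. Their algorithm ESDACD uses pairwise updates, and a node takes part in one update at a time. It runs in time $O((\tau_{\max}+\Delta_{\max})\sqrt{\kappa_l/\gamma}\ln\epsilon^{-1})$ when degrees and effective resistances are nearly uniform. Later accelerated pairwise methods have rates that involve the spectral gap and the largest effective resistance \citep{even2021continuized,nabli2023}, and rates in terms of local delays are known without acceleration \citep{even2021speedup}. These results do not tell how fast a given network can optimize when its nodes handle one operation at a time.

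Matching bounds are known in other settings. A server that queries one node at a time faces a finite-sum problem, whose complexity is of order $n+\sqrt{n\kappa}$ up to logarithms \citep{woodworth2016,lan2018}. \citet{woodworth2018} give lower bounds for stochastic optimization in terms of the depth and size of a dependency graph. For non-convex stochastic problems, \citet{tyurin2024} treat heterogeneous delays and \citet{tyurin2026} treats link bandwidths, both up to logarithms. In distributed graph algorithms, \citet{haeupler2021} show that one aggregation task governs the complexity of several problems on each topology. We prove a statement of this last kind for convex optimization, and it holds for a whole class of communication constraints at once.

The task that governs optimization is approximate averaging, measured by the second moment of the error. \citet{hendrikx2018} obtain such averaging guarantees as a special case of optimization. We show that they also determine the general case. If $\Ta(\eta)$ is the time needed to estimate an average with relative error $\eta$, then the optimal time per digit of precision is
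\begin{equation}\label{eq:Lambda}
\Lambda=\sup_{0\le\eta\le1}\,(1+\eta\sqrt{\kappa})\,\Ta(\eta),
\end{equation}
up to polylogarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This holds for constant symmetric delays, for every rule that satisfies Assumption~\ref{ass:rule} below, and among linear-span gradient methods at high precision. The usual estimate, $\sqrt{\kappa}$ times the cost of an exact average, can exceed $\Lambda$ by a power of $n$. For the single-port rule, we show that independent sampling is nearly the best way to average (Theorem~\ref{thm:single}). We also recover the rate of MSDA up to logarithms, with no regularity assumption on the graph, as soon as $\kappa\ge1/\gamma$ (Corollary~\ref{cor:msda}).

The main difficulty is the lower bound. The standard argument splits the chain function of \citet{nesterov2004} between two distant sets of nodes \citep{arjevani2015,scaman2017}. Under a general rule, the obstacle to averaging is only given by a semidefinite dual certificate. We build a chain from tensor powers of this certificate. We then insert non-quadratic terms that hide the rest of the chain until a single node has formed a good estimate. Hiding a term under a maximum is an idea from parallel lower bounds \citep{nemirovski1994,bubeck2019}. Our algorithm combines negative momentum \citep{allenzhu2017}, randomly refreshed snapshots \citep{kovalev2020loopless}, nested variance reduction \citep{zhou2018} and proximal centers at several time scales \citep{zhang2025}.

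\section{Model}\label{sec:model}
The network is a connected graph $\mathcal{G}=(V,E)$ with $n\ge2$ nodes. Each $f_i$ is defined on a Hilbert space and is $L_i$-smooth and $\sigma_i$-strongly convex, with $L_i\ge2\sigma_i>0$. We write
\[
L=\sum_i L_i,\qquad \sigma=\sum_i\sigma_i,\qquad \kappa=\frac{L}{\sigma},\qquad \pi_i=\frac{L_i}{L},\qquad \ell=\log_2\frac{\kappa}{\pi_{\min}},\qquad \phi=f-\min f.
\]
Thus $2\le\kappa\le\kappa_l=\max_iL_i/\min_i\sigma_i$ and $n\le2^\ell$. If all $L_i$ are equal then $\ell=\log_2(n\kappa)$. We call $\pi(S)=\sum_{i\in S}\pi_i$ the mass of $S$. The letter $C$ stands for universal constants, and $\tilde\Theta$ hides powers of $\ell$.

There are two kinds of \emph{operations}. A message on edge $(i,j)$ lasts $\tau_{ij}=\tau_{ji}>0$, and a gradient computation at node $i$ lasts $\Delta_i>0$. A \emph{schedule} is a finite set of operations with starting times. A \emph{rule} declares which schedules are admissible.

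\begin{assumption}[Reversible rule]\label{ass:rule}
(i) A single operation is admissible. Subsets and time translates of admissible schedules are admissible. (ii) If an admissible schedule ends no later than another one starts, their union is admissible. (iii) An admissible schedule made of messages remains admissible when time and the direction of all messages are reversed.
\end{assumption}

Our main example is the \emph{single-port} rule, under which a node is involved in at most one operation at any time. The assumption also holds with no constraint at all, with arbitrary lists of undirected edges that cannot be active together, and with a cap on the number of simultaneous operations. If this cap is $1$, time is total work.

We consider \emph{black-box procedures}, as in \citet{scaman2017} but with primal gradients only. Each node has a memory, which is a linear subspace initially equal to $\{0\}$. A gradient computation at $i$ takes a point $x$ from the memory when it starts, and adds $\nabla f_i(x)$ when it ends. A message takes vectors from the memory of the sender when it starts, and adds them to that of the receiver when it ends. The operations must form an admissible schedule, and the output must lie in the memory of some node.

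A set $B\subset V$ can be \emph{collected at $v$ in time $h$} if some admissible schedule of duration at most $h$ contains, for each $i\in B$, a gradient computation at $i$ followed by a chain of messages from $i$ to $v$. Each operation of the chain must end by the time the next one starts. Let $\dist$ be the shortest path distance for the lengths $\tau_{ij}$, and let $\rho$ be the smallest radius of a closed ball of mass at least $1/2$. We fix the center $o$ of such a ball and call it the root. We denote by $\Tc(B)$ the infimum of the times in which $B$ can be collected at $o$. The function $\Tc$ is finite, monotone and subadditive.

A random vector $a\in\R^n$ is an \emph{estimator of accuracy $\eta$} if
\begin{equation}\label{eq:accuracy}
\E\Big\|\sum_i a_ic_i-\sum_i\pi_ic_i\Big\|^2\le\eta^2\sum_i\pi_i\|c_i\|^2
\end{equation}
for all scalars $c_i$, or equivalently for all vectors $c_i$. The \emph{averaging time} $\Ta(\eta)$ is the smallest $h$ such that some estimator of accuracy $\eta$ satisfies $\Tc(\operatorname{supp}a)\le h$ almost surely. In particular $\Ta(0)=\Tc(V)$. Equation~\eqref{eq:Lambda} then defines $\Lambda$.

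\section{Algorithm}
We now describe the Multi-Accuracy Accelerated Gradient method (MAAG). It uses rough averages often and precise averages rarely.

\subsection{From averages to gradient estimates}
The estimators that define $\Ta$ may be biased, since they can ignore slow nodes of small mass. The randomization of \citet{rhee2015} removes the bias.

\begin{lemma}\label{lem:unbiased}
For every $\eta\in(0,1]$ there is an estimator $a$ of accuracy $\eta$ such that $\E a=\pi$ and $\E\,\Tc(\operatorname{supp}a)\le35\Lambda/(\eta\sqrt{\kappa})$.
\end{lemma}

\begin{proof}
Let $\eta'=\eta/5$. For $j\ge0$, Equation~\eqref{eq:Lambda} provides an estimator $a^j$ of accuracy $2^{-j}\eta'$ with $\Tc(\operatorname{supp}a^j)\le2^j\Lambda/(\eta'\sqrt{\kappa})$. Draw independently $N\ge1$ with law $p_j=2\cdot3^{-j}$, and set $a=a^0+(a^N-a^{N-1})/p_N$. Then $\E a=\lim_j\E a^j=\pi$. By the triangle inequality, $a$ has accuracy $\eta'+\eta'(\sum_{j\ge1}9\cdot4^{-j}/p_j)^{1/2}\le5\eta'$. The time bound follows from $1+\sum_{j\ge1}p_j(2^j+2^{j-1})=7$.
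\end{proof}

\subsection{Formal algorithm}
Let $K=\lceil\log_2\sqrt{\kappa}\rceil$ and
\[
\alpha_0=2\sqrt{\kappa},\qquad \alpha_k=\frac{\sqrt{\kappa}}{2^kK}\quad(1\le k\le K),\qquad \eta_k=\frac{1}{2^{k+1}K}\quad(0\le k<K).
\]
Algorithm~\ref{algo} describes one epoch. The first epoch starts from $0$, and each later one starts from the previous output. All variables are stored at the root.

\begin{algorithm}
\caption{One epoch of MAAG, started from $x_{\rm in}$}\label{algo}
\begin{algorithmic}[1]
\STATE $y=z=x_{\rm in}$, and $(w_k,g_k,u_k)=(x_{\rm in},\nabla f(x_{\rm in}),x_{\rm in})$ for $0\le k\le K$
\FOR{$t=1,\dots,\lceil12\sqrt{\kappa}\rceil$}
\STATE $x=\big(z+\alpha_0y+\sum_{k=1}^K\alpha_kw_k\big)/\big(1+\sum_{k=0}^K\alpha_k\big)$
\STATE Draw $J\in\{0,\dots,K\}$ with $\mathbb{P}(J\ge k)=2^{-k}$
\IF{$J=K$}
\STATE $g=\nabla f(x)$
\ELSE
\STATE Draw a fresh estimator $a$ from Lemma~\ref{lem:unbiased} with accuracy $\eta_J$
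\STATE $g=g_{J+1}+\sum_i(a_i/\pi_i)\big(\nabla f_i(x)-\nabla f_i(w_{J+1})\big)$
\ENDIF
\STATE $(w_k,g_k,u_k)\leftarrow(x,g,z)$ for all $k\le J$
\STATE $z^+=\big(\sum_{k=0}^K\alpha_ku_k-g/\sigma\big)/\sum_{k=0}^K\alpha_k$
\STATE $y\leftarrow x+(z^+-z)/\alpha_0$, then $z\leftarrow z^+$
\ENDFOR
\STATE \textbf{return} the mean of the points $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:rule}, for every $\epsilon\le1/2$, the output $x$ of $\lceil\log_2\epsilon^{-1}\rceil$ epochs of MAAG satisfies $\E\phi(x)\le\epsilon\,\phi(0)$. Each message carries one vector, and the expected time is at most $C\Lambda\ln^2(\kappa)\ln(\epsilon^{-1})$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. An error made at level $k$ stays in $g$ for about $2^k$ iterations, and it becomes correlated with $z$ during this time. The center $u_k$ controls this correlation, and the momentum towards $w_{k+1}$ pays for the variance.

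\subsection{Communication schedule}\label{sec:schedule}
The variables $J$ and $a$ do not depend on the data, so all nodes can generate them from a common seed, as in ESDACD. Let $B=\operatorname{supp}a$, and take a schedule that collects $B$ at $o$ in time at most $2\Tc(B)$. For each node other than $o$, keep only its last outgoing message among those that begin a chain to $o$. The kept messages form a tree in which each node sends after it has heard from its children and, if it is in $B$, after its computation.

By Assumption~\ref{ass:rule}, the reversed tree is admissible, and it delivers a point $x$ from $o$ to all of $B$. The computations and the tree then return $\sum_i(a_i/\pi_i)\nabla f_i(x)$ by partial sums. This round trip lasts at most $4\Tc(B)$, and an iteration needs at most two of them. Finding good estimators and schedules is an offline step, which we do not count.

\section{Performances}
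\subsection{Lower bound}
The following bound holds for each execution. It therefore applies to randomized and adaptive procedures, even if messages have unlimited size and the schedule is chosen with full knowledge of the functions.

\begin{theorem}\label{thm:lower}
Fix a network, constants $L_i\ge2\sigma_i>0$ and a rule that satisfies Assumption~\ref{ass:rule}. There are $L_i$-smooth and $\sigma_i$-strongly convex functions $f_i$ on a separable Hilbert space, with $\phi(0)>0$, such that the output $x$ of any black-box procedure at time $T$ satisfies
\[
\phi(x)\ge\exp\big(-C\ell^2-C\ell^4\,T/\Lambda\big)\,\phi(0).
\]
Hence, if $\ln\epsilon^{-1}\ge2C\ell^2$, reaching $\E\phi(x)\le\epsilon\,\phi(0)$ takes expected time at least $\Lambda\ln(\epsilon^{-1})/(2C\ell^4)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. MAAG has a fixed root and finishes each round trip before it starts the next. The two theorems thus show that, in this model, overlapping iterations, long messages and the absence of a coordinator can together improve the linear rate by at most $O(\ell^6)$.

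Some logarithmic gap with $\Lambda$ is unavoidable. On a bounded-degree expander with unit delays, identical constants and no constraint, $\Lambda$ is of order $\sqrt{\kappa}\ln n$, while the method of \citet{kovalev2020optimal} needs time $O(\sqrt{\kappa})$ per digit.

\subsection{Single-port networks}
Let $X_1,X_2,\dots$ be independent nodes with law $\pi$, and let $M(b)$ be the smallest median of $\Tc(\{X_1,\dots,X_b\})$. For unit delays and up to the computation step, $\Tc(B)$ is the classical telephone multicast time \citep{ravi1994}.

\begin{theorem}\label{thm:single}
Under the single-port rule, for every network and every integer $b\ge1$,
\[
\Ta\big(\sqrt{2/b}\big)\le M(b)\le C\ell^6\,\Ta\big(1/(4\sqrt{b})\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:single}. Taking $b=\lceil2/\eta^2\rceil$ in the first inequality gives
\begin{equation}\label{eq:LambdaM}
\Lambda\le\Tc(V)+\sqrt{3}\,\sup_{b\ge1}\sqrt{\kappa/b}\;M(b),
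\end{equation}
and the second inequality shows that the right-hand side is at most $C\ell^6\Lambda$.

\begin{corollary}\label{cor:single}
Under the single-port rule, if $L_i\ge2\sigma_i$ and $\ln\epsilon^{-1}\ge C\ell^2$, the optimal worst-case expected time of black-box procedures is
\[
\tilde\Theta\Big(\Tc(V)+\sup_{b\ge1}\sqrt{\kappa/b}\;M(b)\Big)\cdot\ln\epsilon^{-1}.
\]
\end{corollary}

\subsection{Comparison to ESDACD and MSDA}
Let $W$ be the Laplacian of $\mathcal{G}$ for any nonnegative edge weights whose support connects all nodes, and let $\gamma=\lambda_2(W)/\lambda_{\max}(W)$.

\begin{corollary}\label{cor:msda}
Under the single-port rule, on every connected graph, MAAG reaches $\E\phi(x)\le\epsilon\,\phi(0)$, for $\epsilon\le1/2$, in expected time at most
\[
C\ln(n)\ln^2(\kappa)\left[\sqrt{\kappa}\Big(\Delta_{\max}+\frac{\tau_{\max}}{\sqrt{\gamma}}\Big)+\frac{\tau_{\max}}{\gamma}\right]\ln\epsilon^{-1}.
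\]
\end{corollary}

For $\kappa\ge1/\gamma$ this is the rate of MSDA up to logarithms. It needs neither of the two graph assumptions of ESDACD, nor dual gradients, but it uses a root. The term $\tau_{\max}/\gamma$ cannot be removed, as the star in Table~\ref{tab} shows. The table also shows that the spectral gap does not determine the optimal time. Appendix~\ref{app:comp} proves the corollary and the entries of the table.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Graph & $\Ta(\eta)$ for $\eta\le1/2$ & Optimal time per digit\\ \hline
Star & $\min(\eta^{-2},n)$ & $n+\sqrt{n\kappa}$\\
Square grid & $\sqrt{n}$ & $\sqrt{n\kappa}$\\
Wheel (ring with a hub) & $\min(\eta^{-2},\sqrt{n})$ & $\sqrt{n}+n^{1/4}\sqrt{\kappa}$\\
Two equal cliques sharing a node & $1$ & $\sqrt{\kappa}$
\end{tabular}
\caption{Single-port rule with $\tau_{ij}=\Delta_i=1$ and equal $L_i$, up to logarithms. For unit edge weights, all four graphs have $\gamma$ of order $1/n$. The first row agrees with the known finite-sum complexity.}\label{tab}
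\end{table}

\section{Conclusion}
Under any reversible rule with constant symmetric delays, the best linear rate of black-box procedures is determined up to logarithms by the tradeoff between time and mean square error for averaging. With one neighbor at a time, it is determined by multicast times to random nodes.

Several questions remain. We have not optimized the powers of $\ell$. Our algorithm relies on a root and on known delays, and we do not bound the cost of its offline step. Both bounds use time reversal, so directed networks are not covered.

\appendix

\section{Detailed rate proof}\label{app:rate}
This section proves Theorem~\ref{thm:upper}. Let $x^*$ be the minimizer of $f$ and let $D(w,x)=f(w)-f(x)-\langle\nabla f(x),w-x\rangle$. Within an iteration, a superscript $+$ marks updated values.

\subsection{The errors}
For $k<K$, let $\xi_k=(g_k-\nabla f(w_k))-(g_{k+1}-\nabla f(w_{k+1}))$. These vectors are initially zero. Since $g_K=\nabla f(w_K)$ at all times, we have $g=\nabla f(x)+\sum_{k<K}\xi_k^+$.

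If $J<k$, the pair $(\xi_k,u_k)$ is unchanged. If $J>k$, then $\xi_k^+=0$. If $J=k$, then $u_k^+=z$ and
\[
\xi_k^+=\sum_i(a_i-\pi_i)c_i,\qquad c_i=\big(\nabla f_i(x)-\nabla f_i(w_{k+1})\big)/\pi_i .
\]
This vector is centered given the past. Convexity and $L_i$-smoothness of $f_i$ give $\sum_i\pi_i\|c_i\|^2\le2LD(w_{k+1},x)$. Since $J$ is independent of the past, we get $\E\langle\xi_k^+,u_k^+-x^*\rangle=0$ by induction, and
\[
\E\|\xi_k^+\|^2\le(1-2^{-k})\,\E\|\xi_k\|^2+2^{-k}L\eta_k^2\,\E D(w_{k+1},x).
\]
We sum over the epoch and use $\kappa\eta_k^2=\alpha_{k+1}^2\le\alpha_k\alpha_{k+1}$ to obtain
\begin{equation}\label{eq:noise}
\sum_t\frac{\E\|\xi_k^+\|^2}{\sigma\alpha_k}\le\alpha_{k+1}\sum_t\E D(w_{k+1},x).
\end{equation}

\subsection{One iteration}
The definition of $x$ reads $z-x=\alpha_0(x-y)+\sum_{k\ge1}\alpha_k(x-w_k)$. By convexity,
\[
\langle\nabla f(x),z-x^*\rangle\ge\phi(x)+\alpha_0\big(\phi(x)-\phi(y)\big)+\sum_{k\ge1}\alpha_k\big(\phi(x)-\phi(w_k)+D(w_k,x)\big).
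\]
By smoothness, and because $u_0^+=z$ and $L/(2\alpha_0)\le\sigma\alpha_0/4$,
\[
\alpha_0\phi(y^+)\le\alpha_0\phi(x)+\langle\nabla f(x),z^+-z\rangle+\tfrac{\sigma\alpha_0}{4}\|z^+-u_0^+\|^2 .
\]
The update of $z$ reads $g=\sigma\sum_k\alpha_k(u_k^+-z^+)$, so that
\[
\langle g,z^+-x^*\rangle=\frac{\sigma}{2}\sum_{k=0}^K\alpha_k\big(\|u_k^+-x^*\|^2-\|z^+-x^*\|^2-\|z^+-u_k^+\|^2\big).
\]
Finally, Young's inequality gives
\[
-\langle\xi_k^+,z^+-x^*\rangle\le-\langle\xi_k^+,u_k^+-x^*\rangle+\frac{\|\xi_k^+\|^2}{\sigma\alpha_k}+\frac{\sigma\alpha_k}{4}\|z^+-u_k^+\|^2 .
\]
Combining these four relations and taking expectations yields
\begin{multline}\label{eq:onestep}
\E\Big[\phi(x)+\alpha_0\big(\phi(y^+)-\phi(y)\big)+\sum_{k\ge1}\alpha_k\big(\phi(x)-\phi(w_k)+D(w_k,x)\big)\Big]\\
\le\frac{\sigma}{2}\sum_{k=0}^K\alpha_k\,\E\big[\|u_k^+-x^*\|^2-\|z^+-x^*\|^2\big]+\sum_{k<K}\frac{\E\|\xi_k^+\|^2}{\sigma\alpha_k}.
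\end{multline}

\subsection{One epoch}
We have $\E[\phi(x)-\phi(w_k)]=2^k\E[\phi(w_k^+)-\phi(w_k)]$. Similarly, if $u_k^{++}$ is the value of $u_k$ after one more iteration, the $k$-th bracket on the right of~\eqref{eq:onestep} has expectation $2^k\E[\|u_k^+-x^*\|^2-\|u_k^{++}-x^*\|^2]$. These terms telescope, and~\eqref{eq:noise} cancels the errors. Since $\sum_{k=0}^K2^k\alpha_k=3\sqrt{\kappa}$,
\[
\sum_t\E\phi(x)\le3\sqrt{\kappa}\Big(\phi(x_{\rm in})+\frac{\sigma}{2}\|x_{\rm in}-x^*\|^2\Big)\le6\sqrt{\kappa}\,\phi(x_{\rm in}).
\]
By convexity, an epoch halves the expected error.

By Section~\ref{sec:schedule}, Lemma~\ref{lem:unbiased} and $\Tc(V)\le\Lambda$, the expected duration of an iteration is at most
\[
8\sum_{k<K}2^{-k-1}\frac{35\Lambda}{\eta_k\sqrt{\kappa}}+4\cdot2^{-K}\Lambda\le(280K^2+4)\frac{\Lambda}{\sqrt{\kappa}}.
\]
The initial gradient takes time at most $4\Lambda$. An epoch therefore lasts $O(K^2\Lambda)$ on average. \qed

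\section{Detailed lower bound proof}\label{app:lower}
Let $r=\lceil\log_2\kappa\rceil+3$ and $\delta=2^{-r/2}$. Then $4\le r\le C\ell$, $\delta\le1/4$ and $\delta^2\le1/\kappa$. We first turn an obstacle to averaging into a hard instance, and then exhibit three obstacles.

\subsection{The hard instance}
\begin{lemma}\label{lem:hard}
Let $h>0$, $\theta\in(0,1]$ and $A\subset V$ with $\pi(A)\ge1/8$. Let $\psi$ be a unit vector of a Euclidean space $\mathcal{H}$, and let $0\preceq H_i\preceq I$ be symmetric operators with $\Sigma=\sum_i\pi_iH_i\succeq\theta\psi\psi^T$. Write $U_B=\sum_{i\in B}\operatorname{range}H_i$. Assume that the projection of $\psi$ on $U_B$ has squared norm at most $1/2$ whenever $B$ can be collected at a node of $A$ in time $h$.

Then there are $L_i$-smooth and $\sigma_i$-strongly convex functions $f_i$, and $\zeta\in(0,\infty]$, such that every output $x$ at time $T$ satisfies
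\[
\phi(x)\ge\kappa^{-1}e^{-2\zeta(1+T/h)}\phi(0),
\]
where $\phi(0)>0$ and:
\begin{itemize}
\item[(a)] if $\sqrt{\theta\kappa}\ge80(r+1)$, then $\zeta\le80(r+1)/\sqrt{\theta\kappa}$;
\item[(b)] if $\Sigma\psi=\theta\psi$, then $\zeta\le2r\ln(9/\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The gate.} Let $\Psi=\psi^{\otimes r}$. On $\mathcal{H}^{\otimes r}\times\R$, define
\[
N(y,s)=\max\big(\delta\|y\|,\ |\langle\Psi,y\rangle-s|\big),\qquad \Gamma(p)=\min_{p'}\ \tfrac12N(p')^2+\tfrac12\|p-p'\|^2 .
\]
The Moreau envelope $\Gamma$ is convex, $1$-smooth, even, homogeneous of degree $2$, and at most $N^2/2$. Keeping only one term of the maximum gives
\begin{equation}\label{eq:gatelow}
\Gamma(y,s)\ge\frac{\delta^2\|y\|^2}{2(1+\delta^2)},\qquad\qquad\Gamma(y,s)\ge\frac{(\langle\Psi,y\rangle-s)^2}{6}.
\end{equation}
If $s=0$ and $|\langle\Psi,y\rangle|\le\delta\|y\|$, the first bound is an equality, as $p'=p/(1+\delta^2)$ shows. Both sides are differentiable, so their gradients agree at such a point:
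\begin{equation}\label{eq:gate}
|\langle\Psi,y\rangle|\le\delta\|y\|\quad\Longrightarrow\quad\nabla\Gamma(y,0)=\frac{\delta^2}{1+\delta^2}\,(y,0).
\end{equation}

\emph{The functions.} The variable is a square-summable sequence of \emph{stages} $x=(x_m)_{m\ge0}$. Here $x_m=(y_{m,0},\dots,y_{m,r})$ with $y_{m,j}\in\mathcal{H}^{\otimes j}$. We write $s_m=y_{m,0}\in\R$ and $d_{m,j}=y_{m,j}-y_{m,j-1}\otimes\psi$. Let
\[
f_i(x)=\frac{\sigma_i}{2}\|x\|^2-\pi_is_0+\frac{L_i}{8}\sum_{m\ge0}\Big[\frac12\sum_{j=1}^r\big\langle d_{m,j},(I\otimes H_i)d_{m,j}\big\rangle+\mathbf{1}_{i\in A}\,\Gamma(y_{m,r},s_{m+1})\Big],
\]
where $H_i$ acts on the last tensor factor. Each term in the bracket is convex and $2$-smooth in its two blocks, and each block appears in at most two terms. Hence $f_i$ is $\sigma_i$-strongly convex and smooth with constant $\sigma_i+L_i/2\le L_i$.

\emph{Each stage takes time $h$.} Fix an execution. Let $T_m$ be the first time at which some memory contains a vector with a nonzero stage of index at least $m$. We show that $T_{m+1}\ge T_m+h$ when $T_m$ is finite.

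For a node $v$ and $t\in[T_m,T_m+h]$, let $B(v,t)$ be the set of nodes that start a gradient computation at time $T_m$ or later, followed by a chain of messages that reaches $v$ by time $t$. The chain is empty for a computation at $v$ that ends by time $t$. By Assumption~\ref{ass:rule}(i), $B(v,t)$ can be collected at $v$ in time $h$. For a subspace $U\subset\mathcal{H}$, let
\[
\mathcal{X}(U)=\{x:\ y_{m,j}\in U^{\otimes j}\text{ for }1\le j\le r,\ \text{ and }x_{m'}=0\text{ for }m'>m\}.
\]
We claim that the memory of $v$ at time $t$ lies in $\mathcal{X}(U_{B(v,t)})$, and argue by induction on the end times of the operations.

An operation started before $T_m$ uses vectors whose stages $m,m+1,\dots$ vanish. In these stages, only the coordinate $s_m$ of its result can be nonzero, so the result lies in $\mathcal{X}(\{0\})$. A later message preserves the claim, because the set $B$ of the receiver at its end contains that of the sender at its start.

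Consider now a gradient computation at $i$ started at $t\ge T_m$, at a point $x\in\mathcal{X}(U)$ with $U=U_{B(i,t)}$. Then $d_{m,j}\in U^{\otimes(j-1)}\otimes\mathcal{H}$. The gradient of the $j$-th quadratic term therefore lies in $U^{\otimes(j-1)}\otimes\operatorname{range}H_i$ on block $j$, and in $U^{\otimes(j-1)}$ on block $j-1$. If $i\in A$, the projection of $\Psi$ on $U^{\otimes r}$ has norm at most $2^{-r/2}=\delta$. By~\eqref{eq:gate}, the gradient of the gate is then a multiple of $(y_{m,r},0)$. Thus $\nabla f_i(x)\in\mathcal{X}(U+\operatorname{range}H_i)$, which proves the claim.

It follows that $T_m\ge mh$. An output at time $T$ therefore has $s_m=0$ for $m=\lfloor T/h\rfloor+1$.

\emph{The minimizer.} Let $\mathcal{E}(s,s')$ be the minimum over $y_1,\dots,y_r$, with $y_0=s$ and $d_j=y_j-y_{j-1}\otimes\psi$, of
\[
\frac{\sigma}{2}\sum_{j=0}^r\|y_j\|^2+\frac{L}{8}\Big[\frac12\sum_{j=1}^r\langle d_j,(I\otimes\Sigma)d_j\rangle+\pi(A)\,\Gamma(y_r,s')\Big].
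\]
This function is nonnegative, convex, even and homogeneous of degree $2$. Hence $\sqrt{\mathcal{E}}$, the gauge of $\{\mathcal{E}\le1\}$, is convex. Let $\omega$ be the minimum of $\sum_m\mathcal{E}(s_m,s_{m+1})$ under $s_0=1$. Setting all other variables to zero shows that $\omega\le\sigma/2+L/16\le L/2$. By homogeneity,
\[
\omega=\min_{q}\ \mathcal{E}(1,q)+\omega q^2 .
\]
The minimizer $q$ is unique, and $|q|<1$ because $\mathcal{E}(1,q)\ge\sigma/2$. The minimizer of $f$ has $s_m=q^m/(2\omega)$, and $\phi(0)=1/(4\omega)$. By strong convexity, any $x$ with $s_m=0$ satisfies
\[
\phi(x)\ge\frac{\sigma q^{2m}}{8\omega^2}\ge\kappa^{-1}q^{2m}\phi(0).
\]
This is the announced bound, with $\zeta=\ln(1/|q|)$.

\emph{Proof of (a).} Let $e=\mathcal{E}(1,q)=\omega(1-q^2)$ and $e_1=\mathcal{E}(1,1)$. For $\lambda\in[0,1]$, convexity of $\sqrt{\mathcal{E}}$ gives
\[
\omega\le\big((1-\lambda)\sqrt{e}+\lambda\sqrt{e_1}\big)^2+\omega\big(q+\lambda(1-q)\big)^2,
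\]
with equality at $\lambda=0$. Differentiating at $0$ yields $\sqrt{ee_1}\ge e-\omega q(1-q)=e/(1+q)$, so that $e\le4e_1$.

The choice $y_j=\psi^{\otimes j}$ gives $e_1\le\sigma(r+1)/2+L\delta^2/16\le\sigma(r+1)$. To bound $e$ from below, let $b_j=\langle\psi^{\otimes j},y_j\rangle$. Then $\langle d_j,(I\otimes\Sigma)d_j\rangle\ge\theta(b_j-b_{j-1})^2$, and $\pi(A)\Gamma(y_r,q)\ge(b_r-q)^2/48$ by~\eqref{eq:gatelow}. The Cauchy--Schwarz inequality gives
\[
e\ge\frac{L\theta(1-q)^2}{384(r+1)}.
\]
Hence $1-q\le40(r+1)/\sqrt{\theta\kappa}\le1/2$, and $\zeta\le2(1-q)$.

\emph{Proof of (b).} Now $\psi^{\otimes j}$ is an eigenvector of $I\otimes\Sigma$. Projecting each $y_j$ on $\R\psi^{\otimes j}$ increases none of the terms, so the optimal first stage for $s_0=1$ is $y_j=b_j\psi^{\otimes j}$ with $b_0=1$.

Given $b_j$, the minimum of $\sigma b_j^2/2$ plus all later terms equals $\omega_jb_j^2$, where $0<\omega_j\le L/2$ for the same reason as for $\omega$. Optimality in $b_j$ reads $\frac{L\theta}{8}(b_{j-1}-b_j)=2\omega_jb_j$. Hence $b_j\ge\theta b_{j-1}/9$ and $b_r\ge(\theta/9)^r$.

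If $|s|<b/4$, then $\Gamma(b\Psi,s)=(b-s)^2/6$. Indeed, $p'=(\frac{2b+s}{3}\Psi,\frac{b+2s}{3})$ attains the second bound of~\eqref{eq:gatelow}, because $\delta\le1/4$. So either $|q|\ge b_r/4$, or optimality in $q$ reads $\frac{L\pi(A)}{24}(b_r-q)=2\omega q$. In both cases $|q|\ge b_r/256$. Since $r\ge4$, this gives $\zeta\le2r\ln(9/\theta)$.
\end{proof}

\subsection{Ball growing}\label{app:ball}
We will use twice the following standard step \citep{leighton1999}. Take any distance on $V$, a set $Z$, a node $v\in Z$ and a width $h>0$. There is an integer $0\le j\le\ell$ such that the points of $Z$ within $(j+1)h$ of $v$ have at most twice the mass of those within $jh$. Otherwise the total mass would exceed $2^{\ell}\pi_{\min}>1$.

To \emph{carve} $Z$ with width $h$ is to remove the larger set from $Z$ and to call the smaller one a \emph{core}. The removed set lies in a ball of radius $(\ell+1)h$. The core has at least half of its mass and is at distance more than $h$ from the remaining points.

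\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a large universal constant $C_0$. Let $\Theta$ be the supremum of the numbers $\Theta'$ for which some instance forces $\phi(x)\ge\exp(-C_0\ell^2-T/\Theta')\phi(0)$ for all $T$. Each application of Lemma~\ref{lem:hard} below has $\zeta\le C\ell^2$, and thus gives $h\le2\zeta\Theta$. It suffices to prove that $\Lambda\le C\ell^4\Theta$. The claim on expected time then follows from Jensen's inequality.

\emph{Step 1: the radius.} We show that $\rho\sqrt{\kappa}\le C\ell^2\Theta$. Assume that $\rho>0$. Carve $V$ for the distance $\dist$ with width $h=\rho/(\ell+2)$, until the removed mass reaches $1/4$. Each removed set has mass less than $1/2$, by definition of $\rho$. So the union $S$ of the cores has mass at least $1/8$, the remaining set $A$ has mass at least $1/4$, and $\dist(S,A)>h$.

Apply Lemma~\ref{lem:hard} with $\mathcal{H}=\R$, $H_i=\mathbf{1}_{i\in S}$ and $\theta=\pi(S)$. Either (a) applies, or $\kappa$ is bounded by a universal constant and we use (b). In both cases $\zeta\le Cr/\sqrt{\kappa}$, which proves the claim.

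From now on, $A$ is the ball of radius $\rho$ around $o$. A set $B$ that can be collected at a node of $A$ in time $h$ satisfies $\Tc(B)\le h+\rho$.

\emph{Step 2: exact averaging.} Let $k=\lfloor\log_2n\rfloor+1$ and $h_1=\Tc(V)/(2k)$. No distribution on $\{B:\Tc(B)\le h_1\}$ covers each node with probability at least $1/2$. Otherwise $k$ independent draws would cover $V$ with positive probability, and $\Tc(V)\le kh_1$. By the minimax theorem, some probability $\nu$ on $V$ has $\nu(B)\le1/2$ whenever $\Tc(B)\le h_1$.

If $h_1>\rho$, apply Lemma~\ref{lem:hard}(b) with $h=h_1-\rho$, $\mathcal{H}=\R^n$, $\psi_i=\sqrt{\nu_i}$, and $H_i$ equal to $\pi_{\min}/\pi_i$ times the projector on coordinate $i$. Here $\Sigma=\pi_{\min}I$, so $\zeta\le C\ell^2$. In all cases $h_1\le\rho+C\ell^2\Theta$, and Step~1 gives $\Tc(V)\le C\ell^3\Theta$.

\emph{Step 3: approximate averaging.} Let $\eta\le1$ satisfy $\eta\sqrt{\kappa}\ge80(r+1)$ and $\Ta(\eta)>0$. Let $\Pi=\operatorname{diag}(\pi)$. Condition~\eqref{eq:accuracy} means that $\E(a-\pi)(a-\pi)^T\preceq\eta^2\Pi$. Therefore the convex sets
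\[
\operatorname{conv}\big\{(a-\pi)(a-\pi)^T:\ \Tc(\operatorname{supp}a)<\Ta(\eta)\big\}\qquad\text{and}\qquad\{Y:\ Y\preceq\eta^2\Pi\}
\]
are disjoint. A nonzero symmetric matrix $G$ separates them, with $\operatorname{Tr}(GY)$ bounded above on the second set. This forces $G\succeq0$. Normalize $\operatorname{Tr}(G\Pi)=1$ and write $G$ as the Gram matrix of vectors $c_i\in\R^n$. Then $\sum_i\pi_i\|c_i\|^2=1$. Let $F(B)$ be the squared distance from $\sum_i\pi_ic_i$ to $\operatorname{span}\{c_i:i\in B\}$. We have $F(\emptyset)\le1$, and $F(B)\ge\eta^2$ whenever $\Tc(B)<\Ta(\eta)$.

Let $k=\lfloor\log_2\eta^{-2}\rfloor+1\le C\ell$ and $h_1=\Ta(\eta)/(2k)$. Start from $B_0=\emptyset$. As long as some $B$ has $\Tc(B)\le h_1$ and $F(B_0\cup B)\le F(B_0)/2$, add it to $B_0$. After $k$ additions we would have $\Tc(B_0)<\Ta(\eta)$ and $F(B_0)<\eta^2$. So the process stops earlier, with $F(B_0)\ge\eta^2$.

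Let $c_i'$ be the component of $c_i$ orthogonal to $\operatorname{span}\{c_j:j\in B_0\}$. Let $H_i$ be the projector on $\R c_i'$, and let $\psi=\sum_i\pi_ic_i'/\sqrt{F(B_0)}$. If $\Tc(B)\le h_1$, the squared distance from the unit vector $\psi$ to $U_B$ is $F(B_0\cup B)/F(B_0)>1/2$. Moreover, for every $u$, the Cauchy--Schwarz inequality gives
\[
\eta^2\langle\psi,u\rangle^2\le\Big(\sum_i\pi_i\langle c_i',H_iu\rangle\Big)^2\le\sum_i\pi_i\|H_iu\|^2=\langle u,\Sigma u\rangle .
\]
If $h_1>\rho$, Lemma~\ref{lem:hard}(a) applies with $h=h_1-\rho$ and $\theta=\eta^2$. In all cases $\eta\sqrt{\kappa}\,h_1\le\rho\sqrt{\kappa}+Cr\Theta$. With Step~1, we get $(1+\eta\sqrt{\kappa})\Ta(\eta)\le C\ell^3\Theta$.

Finally, if $\eta\sqrt{\kappa}<80(r+1)$, Step~2 gives $(1+\eta\sqrt{\kappa})\Ta(\eta)\le C\ell\,\Tc(V)\le C\ell^4\Theta$. \qed

\section{Detailed single-port proof}\label{app:single}
This section proves Theorem~\ref{thm:single}. The empirical measure of $X_1,\dots,X_b$ is an estimator of accuracy $1/\sqrt{b}$. Conditioning on $\Tc(\{X_1,\dots,X_b\})\le M(b)$ at most doubles its mean square error. This proves the first inequality.

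For the second one, note that~\eqref{eq:accuracy} with $c_i=\mathbf{1}_{i\in S}$ gives, for any estimator of accuracy $\eta$ and any nonempty $S$,
\begin{equation}\label{eq:hit}
\pi(S)\ge2\eta^2\quad\Longrightarrow\quad\mathbb{P}(\operatorname{supp}a\cap S\neq\emptyset)\ge1/2 .
\end{equation}
Let $\eta=1/(4\sqrt{b})$, $m_0=2\eta^2=1/(8b)$ and $t=\Ta(\eta)>0$, and fix an estimator that attains $t$. If $m_0\le\pi_{\min}$, then $\lfloor\log_2n\rfloor+1$ draws cover $V$ with positive probability, and $M(b)\le(\ell+1)t$. So we assume that $m_0>\pi_{\min}$, which implies $b\le2^\ell$.

The \emph{load} $\lambda_v(P)$ of a path $P$ at $v$ is the total delay of its edges incident to $v$. We first split the network into groups that can gather without congestion, using exponential prices as in \citet{aspnes1997}. Let $R=129(\ell+1)t$.

\begin{lemma}\label{lem:groups}
For every $m\ge m_0$, the set $V$ can be partitioned into a remainder of mass less than $24m$ and groups of mass at least $m$, with the following property. Each group has a center in $V$, and each member $i$ has a simple path $P_i$ to this center, of total delay at most $R$, such that $\sum_i\pi_i\lambda_v(P_i)\le6\ell Rm$ for every $v$.
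\end{lemma}

\begin{proof}
Each node of mass at least $m$ forms a group with an empty path. We add the other groups one by one. Let $Z$ be the set of nodes not yet grouped, let $z=\pi(Z)$, and assume that $z\ge24m$. Let $\lambda_v=m^{-1}\sum_{i\notin Z}\pi_i\lambda_v(P_i)$, $\Phi=\sum_ve^{\lambda_v/(2R)}$ and $p_v=e^{\lambda_v/(2R)}/\Phi$. Give edge $(u,v)$ the length $\tau_{uv}(p_u+p_v+m/z)$.

We claim that, for these lengths, some ball of radius $Rm/z$ contains a part of $Z$ of mass at least $m$. Suppose not, and carve all of $Z$ with width $h=Rm/((\ell+1)z)$, as in Appendix~\ref{app:ball}. The cores have masses less than $m$, total mass at least $z/2$, and mutual distances more than $h$. Merge them into $k$ bundles with masses in $[m,2m)$, leaving out a mass less than $m$. Then $z/(4m)-1/2\le k\le z/m$.

By~\eqref{eq:hit}, some schedule of duration at most $2t$ collects at $o$ one node from each of $k'\ge k/2$ bundles. Consider the union of the $k'$ corresponding chains, with edges seen as segments. The open balls of radius $h/2$ around the $k'$ nodes are disjoint, and at most one contains $o$. So the union has length at least
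\[
(k'-1)\,\frac{h}{2}\ge\frac{zh}{32m}>4t .
\]
On the other hand, each node is busy for a time at most $2t$, and each chain has total delay at most $2t$. So the length is at most $2t\sum_vp_v+2tk'm/z\le4t$. This contradiction proves the claim.

Choose in this ball a subset of $Z$ with mass in $[m,2m)$, and join its members to the center by shortest paths. Each path has total delay at most $R$ and satisfies $\sum_vp_v\lambda_v(P_i)\le Rm/z$. So each $\lambda_v$ grows by at most $2R$, and the $p$-average of these increments is at most $2Rm/z$. Since $e^u\le1+2u$ on $[0,1]$, $\ln\Phi$ grows by at most $2m/z$, while $\ln z$ drops by at least $m/z$. When the process stops, $\ln\Phi\le\ln n+2\ln(1/m_0)\le3\ell$, so $\lambda_v\le6\ell R$.
\end{proof}

The next lemma adapts the random delay argument of \citet{shmoys1994}.

\begin{lemma}\label{lem:route}
Consider at most $2^\ell$ simple paths, each of total delay at most $Q$, whose loads sum to at most $Q$ at every node. Then one can send a chain of messages along each path in single-port time $O(\ell^2Q)$.
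\end{lemma}

\begin{proof}
Round each delay up to a \emph{size} $Q2^{-j}$ with $0\le j\le\lceil2\ell\rceil$. There are at most $4^\ell$ hops, so delays and loads remain at most $3Q$. A \emph{slot} of size $s$ is an interval $[ks,(k+1)s]$ with $k$ an integer. Let each path wait for an independent uniform time in $[0,Q]$. Then give its hops consecutive windows of twice their sizes, and assign each hop to the first slot of its size in its window. All these slots lie in $[0,7Q]$.

A hop of size $s$ gets a given slot with probability at most $s/Q$, and two hops of one path never share a slot. So the number of hops at a given node in a given slot is a sum of independent indicators with mean at most $3$. There are $2^{O(\ell)}$ pairs of a node and a slot. By Chernoff's bound, with positive probability all these numbers are $O(\ell)$. The hops of each slot then split into $O(\ell)$ matchings.

Execute the slots one after the other, sorted by left endpoint. This respects the order along each path. There are $O(\ell)$ sizes, and the slots of one size take a total time $O(\ell Q)$.
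\end{proof}

We can now collect $X_1,\dots,X_b$. By~\eqref{eq:hit}, the set $\{i:\Delta_i+\dist(i,o)>t\}$ has mass less than $m_0$. With probability at least $7/8$ it contains no sample, and we work on this event. All samples first compute in parallel, in time at most $t$. We then proceed in phases, with $b'=b,\lfloor b/2\rfloor,\lfloor b/4\rfloor,\dots,1$. A phase moves all the information held by $X_1,\dots,X_{b'}$ to the root or to the first $\lfloor b'/2\rfloor$ samples.

Apply Lemma~\ref{lem:groups} with $m=C_1\ell/b'$, where $C_1$ is a large constant. The partition does not depend on the samples. If $b'<C_1\ell$, it has no group. By Chernoff's bound and a union bound, the following properties hold with probability at least $1-2^{-5\ell}$:
\begin{itemize}
\item every group contains one of the first $\lfloor b'/2\rfloor$ samples;
\item the remainder contains $O(\ell)$ of the first $b'$ samples;
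\item the paths of the other samples of index at most $b'$ have total load $O(\ell^2R)$ at every node.
\end{itemize}
For the last property, the load is a sum of independent terms in $[0,R]$ with mean at most $6C_1\ell^2R$.

The samples in the remainder send to $o$ one after the other, in time $O(\ell t)$. The others send to their centers. Each center then sends to one sample of its group with index at most $b'/2$, along the reversed path. By Lemma~\ref{lem:route}, this takes time $O(\ell^4R)=O(\ell^5t)$. There are at most $\ell+1$ phases, and everything succeeds with probability more than $1/2$. Hence $M(b)\le C\ell^6t$. \qed

\section{Execution speed comparisons}\label{app:comp}
\subsection{Comparison with MSDA}
Let $\mathrm{diam}$ be the hop diameter of $\mathcal{G}$. Let $\beta$ be the least number of rounds of matchings needed to inform all nodes from $o$. By time reversal, $\Tc(V)\le\Delta_{\max}+\beta\tau_{\max}$.

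Any $b$ nodes lie in a tree rooted at $o$, of depth at most $\mathrm{diam}$, with at most $b$ leaves. If each node calls its children in turn, the waits along a branch add up to at most $b-1$ rounds. Therefore
\begin{equation}\label{eq:Mb}
M(b)\le\Delta_{\max}+\tau_{\max}\min(\mathrm{diam}+b,\ \beta).
\end{equation}
With~\eqref{eq:LambdaM}, this gives $\Lambda\le C\big[\beta\tau_{\max}+\sqrt{\kappa}\big(\Delta_{\max}+\tau_{\max}(\mathrm{diam}+\sqrt{\beta})\big)\big]$.

Normalize $\lambda_{\max}(W)=1$. A Chebyshev polynomial $p$ of degree $O(\ln(n)/\sqrt{\gamma})$ satisfies $p(0)=1$ and $|p|<1/n$ on $[\gamma,1]$. All entries of $p(W)$ are then positive, so $\mathrm{diam}=O(\ln(n)/\sqrt{\gamma})$ \citep{chung1994}.

We bound $\beta$ through matchings across cuts, as in \citet{olesker2022}. The edges that leave a set $S$ have total weight at least $\gamma|S|(n-|S|)/n$, and every weighted degree is at most $1$. By K\"onig's theorem, these edges contain a matching of at least that size. In one round, the informed set thus grows by a factor $1+\gamma/2$ if it has at most $n/2$ nodes. Otherwise its complement shrinks by a factor $1-\gamma/2$. Hence $\beta=O(\ln(n)/\gamma)$, and Corollary~\ref{cor:msda} follows from Theorem~\ref{thm:upper}. \qed

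\subsection{The examples}
We take $n$ large, so that the root of the star and of the wheel is the hub. The upper bounds on $\Ta$ in Table~\ref{tab} follow from~\eqref{eq:Mb} and Theorem~\ref{thm:single}. Indeed, $\beta\le n$ for the star, $\beta=O(\sqrt{n})$ for the grid, and $\beta=O(\ln n)$ for the two cliques. For the wheel, $\beta=O(\sqrt{n})$, since the hub can call $\sqrt{n}$ evenly spaced nodes which then inform the ring.

For the lower bounds, $\Ta(\eta)\ge1$ whenever $\eta<1$, which settles the two cliques. In the grid, half of the nodes are at distance $\Omega(\sqrt{n})$ from $o$, and~\eqref{eq:hit} applies. In the two other cases, take $k$ disjoint sets of mass at least $2\eta^2$. By~\eqref{eq:hit}, some $B$ with $\Tc(B)\le\Ta(\eta)$ meets at least $k/2$ of them.

For the star, take sets of leaves with $k$ of order $\min(\eta^{-2},n)$. The hub must then receive at least $k/2$ messages. For the wheel, take arcs of at least $\sqrt{n}$ nodes, with $k$ of order $\min(\eta^{-2},\sqrt{n})$. In a time $T\le\sqrt{n}$ the hub receives at most $T$ messages. Each of them gathers from an arc of at most $2T+1$ nodes, which meets at most four of the $k$ sets. Hence $T\ge k/8$. The last column of the table follows from~\eqref{eq:Lambda} and Theorems~\ref{thm:upper} and~\ref{thm:lower}.

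\end{document}
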